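\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\disc}{disc}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hk}{\widehat\kappa}

\title{Constant-Factor Discrepancy Minimization for Active Learning\\
and Uniform Capacitated $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy-based active learning asks for the $K$ queries that bring the empirical distribution of the labeled set closest to the target distribution. For Lipschitz hypotheses this is a K-medoids problem in which all clusters must have equal mass. We give a deterministic polynomial-time algorithm that solves it within an absolute constant factor, in every metric space and for every source sample. The result comes from a more general one: uniform capacitated $k$-median has a constant-factor approximation that respects both the capacities and the number of centers. This has been a long-standing open problem in clustering, for which the best ratio known to us was $O(\log k)$. The proof reads a solution as a flow modulo one and rounds it along a hierarchy of small cuts, whose costs telescope.
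\end{abstract}

\section{Introduction}

A learner who holds labeled \textit{source} data and unlabeled \textit{target} data must decide which few target points to label. The discrepancy of \citet{MMR} suggests an answer. It controls the gap between the training loss and the target loss, so one should query the batch that makes it smallest. For Lipschitz hypotheses, the discrepancy is a multiple of the Wasserstein distance between the labeled set and the target set.

The difficulty is to find this batch. \citet{Shui} use adversarial training and \citet{Mahmood} use integer programming, and neither gives a polynomial-time approximation guarantee. \citet{dM}, whose paper is our starting point, localize the discrepancy and bound it by the K-medoids criterion. That criterion is tractable because a labeled point may represent any amount of target mass. In exchange, their risk bound requires an accurate fit at every labeled point. Once the mass that one point may represent is limited, batch selection becomes \textit{uniform capacitated $k$-median}. Constant factors for this problem have been sought since \citet{CGTS}. To our knowledge, all those obtained so far exceed the capacities, open extra centers, or take time exponential in $k$.

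We give a constant-factor algorithm with none of these concessions. Section~\ref{main} relates discrepancy to capacitated clustering and states the results. Section~\ref{algo} describes the algorithm. Section~\ref{related} compares it with earlier work, and Section~\ref{examples} gives two examples. All proofs are in the Appendix.

\section{Discrepancy Minimization as Capacitated Clustering}\label{main}

\subsection{Setup and definitions}

Let $(\mathcal X,d)$ be a metric space, $\mathcal S$ a labeled source sample of size $m\ge0$ and $\mathcal T$ an unlabeled target sample of size $n$. A batch $\mathcal T_K\subset\mathcal T$ of size $K$ is queried at once. We write $\widehat P$ and $\widehat Q_K$ for the empirical distributions of $\mathcal T$ and of $\mathcal S\cup\mathcal T_K$, counted with multiplicity. Let $\mathcal H$ be the set of $\lambda$-Lipschitz real functions, and let $\mathcal L_D(h,h')=\mathrm E_{x\sim D}|h(x)-h'(x)|$. Numerical inputs are rational, and $O(\cdot)$ hides only absolute constants.

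An instance of \textit{uniform capacitated $k$-median} consists of clients and candidate sites in a metric space, and integers $k$ and $u$. One opens at most $k$ sites, each at most once, and assigns every client to an open site, with at most $u$ clients per site. The cost is the sum of the assignment distances.

\subsection{Relaxed discrepancy}

We use the one-sided relaxation of \citet{Wu}.

\begin{definition}\textbf{Relaxed discrepancy.} For $\beta\ge1$, let
\begin{align*}
\disc_\beta(\mathcal T_K)&=\sup_{h,h'\in\mathcal H}\ \mathcal L_{\widehat P}(h,h')-\beta\,\mathcal L_{\widehat Q_K}(h,h'),\\
D_\beta(\mathcal T_K)&=\min\{W_1(q,\widehat P):\ q\text{ is a probability measure and }q\le\beta\widehat Q_K\}.
\end{align*}
\end{definition}

The next statement is a standard consequence of duality.

\begin{proposition}\label{dual}
We have $\disc_\beta=2\lambda D_\beta$, and $\disc_1$ is the discrepancy of \citet{MMR}. If $f_Q$ denotes the recorded labels and $f_P$ the target labels, then every $h\in\mathcal H$ satisfies
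\begin{equation}\label{risk}
\mathcal L_{\widehat P}(h,f_P)\le\beta\mathcal L_{\widehat Q_K}(h,f_Q)+\disc_\beta(\mathcal T_K)
+\inf_{h_0\in\mathcal H}\big[\mathcal L_{\widehat P}(h_0,f_P)+\beta\mathcal L_{\widehat Q_K}(h_0,f_Q)\big].
\end{equation}
\end{proposition}

Thus $D_\beta$ is the cost of serving the target when every labeled point has capacity $\beta/(m+K)$. It equals $W_1(\widehat Q_K,\widehat P)$ for $\beta=1$, and it equals the K-medoids criterion for $\beta\ge m+K$.

\subsection{Main results: constant-factor guarantees}

\begin{theorem}\label{ckm}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, on every feasible instance of uniform capacitated $k$-median, opens at most $k$ sites, assigns at most $u$ clients to each, and pays at most $C$ times the optimum.
\end{theorem}

\begin{theorem}\label{batch}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, for all $\mathcal S$, $\mathcal T$ and $1\le K\le n$, returns a batch of size $K$ with
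\[
\disc_1(\mathcal T_K)\le C\min_{\mathcal T'\subset\mathcal T,\ |\mathcal T'|=K}\disc_1(\mathcal T').
\]
When $\mathcal S$ is empty, the same holds for $\disc_\beta$, for any given $\beta\ge1$.
\end{theorem}

The constant depends neither on the sample sizes, nor on the budget, nor on any dimension of the space.

\section{Discrepancy Minimization Algorithm}\label{algo}

Scale masses so that each center has capacity one. Let $(V,d)$ be a finite metric space, $\mu\in\mathbb Q^V$ a mass vector, and $k\ge\mu(V)$ an integer. The unused capacity, or \textit{waste}, totals $W=k-\mu(V)$. For a flow $\varphi$ on the complete graph on $V$, let $\dv\varphi$ be its net outflow and $\|\varphi\|=\sum_e|\varphi_e|d_e$ its cost. Write $a\equiv b$ if $a-b$ is integer-valued. A \textit{solution} is a pair $(\varphi,w)$ with
\begin{equation}\label{mod}
\dv\varphi\equiv\mu+w,\qquad w\ge0,\qquad w(V)=W.
\end{equation}
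Its centers form the integer vector $Y=\mu+w-\dv\varphi$, which has total $k$. Negative entries and repeated centers are allowed here, and are removed at the end. Both theorems above reduce to the following one.

\begin{theorem}\label{core}
Let $\OPT$ be the least cost of a solution of \eqref{mod}. A solution of cost $O(\OPT)$ can be found in deterministic polynomial time.
\end{theorem}

Fix an unknown optimal solution $(\varphi^*,w^*)$ and guess $B\in[2\OPT,4\OPT]$. We run the ellipsoid method on the convex set
\[
\mathcal K=\{(x,w):\ x\ge|\varphi^*|,\ \ \|x\|\le B,\ \ w\ge w^*,\ \ w(V)\le W+\alpha/2\},
\]
where $x$ gives a capacity to each edge and $\alpha$ is a small absolute constant. At a query point $(x,w)$ we perform \textit{checks}. A check is a computable affine inequality that holds throughout $\mathcal K$. If it fails at $(x,w)$, we return it as a separating hyperplane. The first checks are $x,w\ge0$, $\|x\|\le B$ and $W\le w(V)\le W+\alpha/2$. Summing \eqref{mod} over a set $A\subset V$ gives the \textit{cut check}
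\begin{equation}\label{cut}
\operatorname{dist}(\mu(A),\mathbb Z)\le x(\delta A)+w(A),
\end{equation}
where $\delta A$ is the set of edges leaving $A$. We perform it only on the polynomially many sets that the algorithm meets. If no check fails, three polynomial-time steps produce a solution.

1) The first step removes all fractional mass, apart from a remainder proportional to the waste.

\begin{proposition}\label{stepone}
Unless a check fails, one finds a flow $\chi$ of cost $O(B)$ and a vector $\nu\equiv\mu-\dv\chi$ with $|\nu|\le C_1w$ pointwise. Here $C_1\ge2$ is an absolute constant, independent of $\alpha$.
\end{proposition}

This step is the main difficulty. Gathering fractional mass leaves new fractional residues, so the operation must be repeated, and we cannot pay $B$ at each level. We gather only inside a minimal set with a small boundary, and then contract that set. The cost is paid by the decrease of $\|x\|$. The rest of the mass is routed once, after all contractions, and a lifting lemma bounds its congestion independently of the depth of the hierarchy.

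2) Set $\alpha=1/(4C_1)$ and choose a well-separated set $H$ of \textit{hubs}, each surrounded by waste $\min(\alpha,w(V))$. The second step sends the remaining excess mass to the hubs.

\begin{proposition}\label{steptwo}
Unless a check fails, one finds a flow $\chi'$ of cost $O(B)$ and a vector $s\ge0$ such that $\mu-\dv\chi'\equiv-s$, and $s\le C_1w$ outside $H$.
\end{proposition}

3) A constant number of hubs now own a full unit of waste, which absorbs any rounding error. The third step exploits this by rounding a linear program on the hubs.

\begin{proposition}\label{stepthree}
Unless a check fails, one finds a solution of \eqref{mod} of cost $O(B)$.
\end{proposition}

\begin{algorithm}[h]
\caption{Rounding modulo one, for a guess $B$}
\begin{algorithmic}[1]
\FOR{each query point $(x,w)$ of the ellipsoid method}
\STATE Contract isolated sets, then route in the original graph \quad\# \textit{Appendix~\ref{appone}}
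\STATE Choose the hubs and send them the excess mass \quad\# \textit{Appendix~\ref{apptwo}}
\STATE Solve and round the linear program on the hubs \quad\# \textit{Appendix~\ref{appthree}}
\STATE If a check failed, cut the ellipsoid with it; otherwise return the solution
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Related Work and Discussion}\label{related}

\subsection{Related work}

\textit{Batch selection by distribution matching.} \citet{Viering} study discrepancy minimization for kernel classes. The Wasserstein criterion is used by \citet{Shui} and \citet{Mahmood}. The K-centers rule of \citet{Sener} and the K-medoids rule of \citet{dM} measure coverage and impose no balance between clusters.

\textit{Capacitated $k$-median.} \citet{CGTS} obtained a constant factor while exceeding capacities by a constant factor. The excess was later reduced to $1+\varepsilon$ \citep{BRU,DL}. \citet{Li} respects the capacities but opens $(1+\varepsilon)k$ centers. These ratios diverge as $\varepsilon\to0$. Without any violation, tree embeddings give $O(\log k)$ in polynomial time (\citealp{CCGG,FRT}; see \citealp{Adamczyk}), and constant factors are known in time exponential in $k$ \citep{Adamczyk,CL}. The problem contains $k$-median, so under standard complexity assumptions the ratio cannot go below $1+2/e$ \citep{JMS}.

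\textit{Borrowed techniques.} The round-or-cut scheme goes back to \citet{Carr}. It was brought to capacitated location problems by \citet{An} and \citet{Li}, and \eqref{cut} is a relative of Li's rectangle constraints. We also use the filtering of \citet{LV} and \citet{CGTS}, the moats of \citet{AKR} and \citet{GW}, and Li's reduction from soft to hard capacities. Step 3 draws on the laminar rounding of \citet{CharikarLi} and on the bounded-size groups of \citet{Li} and \citet{BRU}. The main new ingredient is Step 1.

\subsection{Comparison with existing guarantees for active learning}

The K-medoids criterion is never larger than $D_1$. The bound of \citet{dM} that contains it pays for the \textit{largest} error on the labeled set, whereas \eqref{risk} pays only for average errors. With $\beta=1$, the training loss in \eqref{risk} is unweighted and has coefficient one. Theorem~\ref{batch} shows that this form of the discrepancy can also be minimized within a constant factor.

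Earlier algorithms do not give this. At $\beta=1$, a capacity excess of $1+\varepsilon$ controls only $D_{1+\varepsilon}$. This leaves an additive error of $\varepsilon$ times the diameter in $D_1$, which can dominate the optimum.

\subsection{Discussion about the assumptions and limitations}

Our constants are very large and the algorithm uses the ellipsoid method, so we do not propose it as a practical procedure. The guarantee concerns the discrepancy, which is one term in an upper bound on the risk. Working modulo one requires equal capacities, and the triangle inequality is used throughout, so nonuniform capacities and squared distances are not covered. Theorem~\ref{batch} allows a source sample only for $\beta=1$.

\section{Examples}\label{examples}

\textit{K-medoids does not approximate the discrepancy.} Take no source and $K=3$. Let $\widehat P$ give masses $2/3$, $1/6$ and $1/6$ to the points $0$, $1$ and $1+\varepsilon$ of the line. K-medoids queries each location once, which gives $D_1\ge1/3$. Two queries at $0$ and one at $1$ give $D_1=\varepsilon/6$.

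\textit{Cut checks alone are not enough.} In the spirit of an example of \citet{Li}, take a bounded-degree expander on $N$ vertices with its path metric, and let $\mu_v=1+1/N$ and $k=N+1$. Capacities $\Theta(1/N)$ on its edges satisfy every inequality \eqref{cut} with $\|x\|=O(1)$. Yet Lemma~\ref{gather} below gives $\OPT=\Omega(\log N)$. Step 1 turns that lemma into a check at every level of its hierarchy.

\section{Conclusion and Future Work}

The discrepancy of Lipschitz hypotheses can be minimized over query batches within a constant factor in polynomial time, and so can the cost of uniform capacitated $k$-median. The next questions are to treat nonuniform capacities and to find a combinatorial algorithm with a moderate constant.

\appendix
\section*{Appendix}

We use the following notation and standard facts \citep{Schrijver}.
\begin{itemize}
\item $B[v,t]$ and $B(v,t)$ are closed and open balls. The positive and negative parts of a vector $a$ are $a^+$ and $a^-$, and $a(A)=\sum_{v\in A}a_v$.
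\item A network may have an extra \textit{ground} vertex $o$. For capacities $\kappa$, the complement $A^c$ includes $o$, and $\kappa(\delta A)=\kappa(A,A^c)$. The \textit{volume} $\|\kappa\|_\ell=\sum_e\kappa_e\ell_e$ omits the ground edges. A flow has \textit{congestion} $t$ if $|\varphi|\le t\kappa$.
\item A flow with divergence $a-b$, where $a,b\ge0$, yields a transport plan from $a$ to $b$ of no greater cost. Minimum-cost flow problems with integer supplies and capacities have integer optima.
\item Suppose that some vertices, including $o$, have free divergence. A flow $|\varphi|\le\kappa$ with divergence $\sigma$ at the other vertices exists if and only if $|\sigma(A)|\le\kappa(\delta A)$ for every set $A$ without free vertices. A maximum flow computation finds the flow or a violated set.
\item If every cut separating a prescribed pair has capacity at least $t$, one can find a forest of length at most $2\|\kappa\|/t$ that connects all these pairs \citep{AKR,GW}.
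\item Given a rational vector $y$ and a laminar family, one can write $y$ as an average of polynomially many integer vectors $Z$ with $Z(A)\in\{\lfloor y(A)\rfloor,\lceil y(A)\rceil\}$ for all $A$ in the family.
\item If $r\ge0$ is $1$-Lipschitz for a pseudometric $d$, then $\min(d(u,v),r(u)+r(v))$ is a pseudometric. It extends to a new point $\infty$ at distance $r(v)$ from each $v$. We call this \textit{coning by $r$}.
\end{itemize}

\section{Proof of Proposition~\ref{dual}}

By linear programming duality, $D_\beta$ is the supremum of $\mathrm E_{\widehat P}\,g-\beta\,\mathrm E_{\widehat Q_K}g$ over nonnegative $1$-Lipschitz functions $g$. The functions $|h-h'|$ are exactly the nonnegative $2\lambda$-Lipschitz functions, so $\disc_\beta=2\lambda D_\beta$. For $\beta=1$, the symmetry of $W_1$ shows that absolute values can be inserted in the supremum. Finally, \eqref{risk} follows from $\mathcal L_{\widehat P}(h,h_0)\le\beta\mathcal L_{\widehat Q_K}(h,h_0)+\disc_\beta$ and two triangle inequalities. \qed

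\section{Four lemmas}

In this section $(U,d)$ is a finite pseudometric space. The first two lemmas are classical.

\begin{lemma}[Nets]\label{net}
Let $a\ge0$ and $0<m\le a(U)$. Let $r(v)$ be the least $t$ with $a(B[v,t])\ge m$. Then $r$ is $1$-Lipschitz and $a(B(v,r(v)))<m$. One can find $J\subset U$ such that:
\begin{enumerate}
\item[(a)] distinct $h,h'\in J$ satisfy $d(h,h')>4\max(r(h),r(h'))$;
\item[(b)] each $v$ has some $h\in J$ with $d(v,h)\le4r(v)$ and $r(h)\le r(v)$;
\item[(c)] if $h\in J$ and $v\in B[h,r(h)]$, then $r(v)\ge\frac34r(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims on $r$ are immediate. Scan the points by increasing $r$, and keep $v$ if it is farther than $4r(v)$ from all points kept so far. This gives (a) and (b). For (c), suppose that $r(v)<r(h)$. The point $h'$ given by (b) for $v$ differs from $h$, so $4r(h)<d(h,h')\le r(h)+4r(v)$.
\end{proof}

For nonempty $J\subset U$ and $\tau>0$, a \textit{$\tau$-component} is a component of the graph on $J$ that joins points at distance at most $2\tau$. For a $\tau$-component $A$, let $N(A,\tau)=\{v:d(v,A)\le\tau\}$. These sets are disjoint for fixed $\tau$.

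\begin{lemma}[Moats]\label{moat}
All capacities $x$ on $U$ satisfy $\int_0^\infty\sum_Ax(\delta N(A,\tau))\,d\tau\le\|x\|$. If $n(\tau)$ counts the $\tau$-components, a minimum spanning tree of $J$ has length $2\int_0^\infty(n(\tau)-1)\,d\tau$.
\end{lemma}

\begin{proof}
Two points $u,v$ lie in the same set $N(A,\tau)$ from time $T=(d(u,J)+d(v,J)+d(u,v))/2$ on. So the edge $uv$ is counted for a total time of at most $(T-d(u,J))+(T-d(v,J))=d(u,v)$. The second claim follows from Kruskal's algorithm.
\end{proof}

The next lemma says that thinly spread mass of one sign is expensive to remove modulo one. Call $a\ge0$ \textit{$r$-thin} if $a(B(v,r(v)))\le1/2$ for every $v$.

\begin{lemma}[Gathering]\label{gather}
Let $r\ge0$ be $1$-Lipschitz and let $a$ be $r$-thin. If $\dv\Delta\equiv a+\eta$, then
\[
\ip ar\le6\big(\|\Delta\|+\ip{|\eta|}r\big).
\]
\end{lemma}

\begin{proof}
Put $E=\|\Delta\|+\ip{|\eta|}r$. Cone by $r$ and cancel $\eta$ along the edges to $\infty$. This gives a flow of cost at most $E$ whose divergence on $U$ is $a-Z$, with $Z$ integer. Its transport plan assigns $Z^-$ fractionally to $Z^+$ and $\infty$. There is an integer assignment of no greater cost. Subtracting it gives a flow of cost at most $2E$ with divergence $a-Z'$ on $U$, where $Z'\ge0$ is integer.

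In the transport plan of this flow, a point $u$ with $Z'_u\ge1$ receives at most $1/2$ from points closer than $r(u)$. Hence $\ip{Z'}r/2\le2E$. Since $r$ is $1$-Lipschitz and vanishes at $\infty$, we get $\ip ar\le2E+\ip{Z'}r\le6E$.
\end{proof}

For a signed vector, a minimum cut extracts a part to which Lemma~\ref{gather} applies.

\begin{lemma}[Splitting]\label{split}
Given $\nu\in\mathbb Q^U$ and capacities $\kappa$ on $U\cup\{o\}$, one can compute $P\subset U$ and $0\le\rho\le\nu^+$ with the following properties.
\begin{enumerate}
\item[(a)] The mass $\nu^+-\rho$ can be routed with congestion $24$ to $o$ and to sinks of capacities $\nu^-$.
\item[(b)] Let $\ell$ be any pseudometric on $U$ and let $r\ge0$ be $1$-Lipschitz for $\ell$. The affine function
\[
\Lambda(\kappa')=\|\kappa'+24\kappa\|_\ell+\sum_{v\in P}\kappa'(v,P^c)\,r(v)
\]
satisfies $\Lambda(\kappa)\le26\|\kappa\|_\ell+\ip\rho r/24$.
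\item[(c)] Suppose that $|\Delta|\le\kappa'$ and $\dv\Delta\equiv\nu+\xi$ on $U$, with $\xi\ge0$. Suppose also that, for $\ell$, a function $0\le r'\le r$ is $1$-Lipschitz and $\rho+\xi$ is $r'$-thin. Then $\ip\rho{r'}\le6\Lambda(\kappa')$.
\end{enumerate}
In particular, $\ip\rho r\le6\Lambda(\kappa)$ implies $\ip\rho r\le208\|\kappa\|_\ell$.
\end{lemma}

\begin{proof}
Take a maximum flow with capacities $24\kappa$ from supplies $\nu^+$ to sinks $\nu^-$ and $o$, and decompose it into paths. Let $P$ be the source side of a minimum cut. Then the supplies outside $P$ are exhausted, the sinks in $P$ are full, and the edges of $\delta P$ are saturated outwards. In particular no path enters $P$. Let $\psi$ be the sum of the paths that end in $P$. Put $\rho=\nu-\dv\psi$ on $P$ and $\rho=0$ elsewhere. So $\rho$ is the supply in $P$ that $\psi$ does not use. The paths that do not cross $\delta P$ prove (a).

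Consider a path that starts at $u$ and leaves $P$ from $v$. Then $r(v)$ is at most $r(u)$ plus the $\ell$-length of the path inside $P$. Such paths carry at most $\rho_u$ from $u$. Summing over them gives
\[
24\sum_{v\in P}\kappa(v,P^c)\,r(v)\le\ip\rho r+24\|\kappa\|_\ell,
\]
which proves (b).

For (c), restrict $\Delta-\psi$ to the edges inside $P$. Its divergence on $P$ is congruent to $\rho+\xi+\eta$, with $|\eta_v|\le\kappa'(v,P^c)$. Apply Lemma~\ref{gather} on $(P,\ell)$ to $\rho+\xi$ and $r'$.
\end{proof}

\section{Proof of Proposition~\ref{stepone}}\label{appone}

Let $c=10^{-5}$. Let $\kappa$ consist of the capacities $x$ and of a ground edge of capacity $w_v$ at each $v$. We maintain the following objects.
\begin{itemize}
\item A set $F$ of \textit{bought} edges. The pseudometric $d_F$ is the path distance when these edges have length zero. To buy a connection is to add a $d_F$-shortest path to $F$, which increases the total $d$-length of $F$ by at most the current distance.
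\item A list of \textit{links}, which are pairs of points at $d_F$-distance zero.
\item Additional capacitated edges, called \textit{spokes}. We write $\hk$ for $\kappa$ plus all spokes.
\item A partition of $V$ into \textit{blocks}, initially singletons. Each block $a$ has a representative $p(a)\in a$.
\end{itemize}
Let $U$ be the current set of blocks. In Sections~\ref{find} to~\ref{last}, $d(a,b)$ means $d_F(p(a),p(b))$, and $\kappa$ is summed over blocks. Spokes and links between blocks join their representatives. The potential is the volume $\Vol=\|\kappa\|_d$ on $U$. It starts at no more than $B$.

Let $\nu_a\in(-1/2,1/2]$ be congruent to $\mu(a)$. Each point of $\mathcal K$ defines capacities $\kappa'$ on $U\cup\{o\}$ in the same linear way as $(x,w)$ defines $\kappa$. Adding to $\varphi^*$ a flow $w^*_v$ from $o$ to each $v$ shows that
\begin{equation}\label{valid}
\text{some flow $\Delta$ with $|\Delta|\le\kappa'$ satisfies $\dv\Delta\equiv\nu$ on $U$.}
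\end{equation}

\subsection{Finding an isolated set}\label{find}

Each round starts by applying Lemma~\ref{split} to $\nu$ and to $-\nu$. Call the outputs $\rho^1,\rho^2$ and put $\rho=\rho^1+\rho^2\le|\nu|$. By part (a),
\begin{equation}\label{resid}
|\nu(A)|\le24\kappa(\delta A)+\rho(A)\qquad\text{for all }A\subset U.
\end{equation}
If $\rho(U)<1/4$, go to Section~\ref{last}.

For $S\subset U$ let $m_S=\min(1/4,\rho(S))$ and $\theta_S=c-1/4+m_S\le c$. Call $S$ \textit{isolated} if $\kappa(\delta S)\le\theta_S$. An isolated set has $m_S\ge1/4-c$.

Suppose that $S$ is isolated or equal to $U$. Apply Lemma~\ref{net} inside $S$ to $\rho$ and $m_S$. This gives a radius $r$ and a set $J$ of \textit{anchors}. For each anchor $h$, choose a measure of mass $m_S$ below $\rho$ on $S\cap B[h,r(h)]$. Join each block of this ball to $h$ by a tentative \textit{inner spoke}, with capacity given by that measure. Let $\kappa_S$ be $\kappa$ plus the inner spokes.

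If $A\subset S$ contains an anchor, then $m_A$ is at least $m_S$ minus the capacity of the inner spokes leaving $A$. So if also $\kappa_S(\delta A)\le\theta_S$, then $A$ is isolated. Such a set $A$ can be found by minimum cuts. To find a proper one, try each anchor together with each block to be excluded.

If $S=U$ has no such subset, go to Section~\ref{last}. Otherwise replace $S$ by $A$, recompute the anchors and inner spokes, and repeat with proper subsets. We end with an isolated set $S$ such that
\begin{equation}\label{minimal}
\kappa_S(\delta A)>\theta_S\ge\kappa(\delta S)\qquad\text{for every }A\subsetneq S\text{ that contains an anchor}.
\end{equation}
Taking $A=S\setminus D$ gives
\begin{equation}\label{linked}
\kappa(D,S^c)\le\kappa_S(D,S\setminus D)\qquad\text{for all }D\subset S\setminus J.
\end{equation}
If $S$ is a single block, then $|\nu(S)|\ge1/4-c>\kappa(\delta S)$ and its cut check fails. So we may assume that $|S|\ge2$.

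\subsection{Merging the set}\label{merge}

Let $R$ be the largest number with $\rho(\{a\in S:r(a)\ge R\})\ge1/8$. The \textit{tail} $\{a\in S:r(a)>R\}$ has $\rho$-mass below $1/8$. Put $\bar r=\min(r,R)$ on $S$ and $\bar r=0$ elsewhere, and let $G=\ip\rho{\bar r}\ge R/8$.

Keep the inner spokes. Join each $a\in S$ outside the tail to a nearest anchor by an \textit{outer spoke} of capacity $\rho_a$. By \eqref{resid},
\begin{equation}\label{local}
|\nu(D)|\le24\,\hk(\delta D)+1/8\qquad\text{for all }D\subset S\setminus J.
\end{equation}
Buy a minimum spanning tree of $J$ and link all the anchors. Merge the blocks of $S$, called its \textit{children}, into one block, whose representative is that of an anchor. All new spokes lie inside this block. This ends the round, and there are fewer than $|V|$ such rounds.

\begin{lemma}\label{pay}
Unless a check fails, the volume of the new spokes and the length of the new tree are at most a constant times the decrease of $\Vol$.
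\end{lemma}

\begin{proof}
All distances are taken before the purchase. The merge deletes the edges inside $S$, and it lengthens an edge leaving $S$ from $a$ by at most $d(a,J)$. So $\Vol$ decreases by at least
\[
\Gamma=\sum_{e\subset S}\kappa_ed_e-\sum_{a\in S}\kappa(a,S^c)\,d(a,J).
\]

\textit{The spokes have volume at most $6G$.} The balls $S\cap B[h,r(h)]$ are disjoint and have $\rho$-mass at least $1/8$. By Lemma~\ref{net}(c), $R\ge\frac34r(h)$, and $\bar r\ge\frac34r(h)$ on the ball of $h$. So the inner spokes have volume at most $\frac43G$ and lie within distance $\frac43R$ of $J$. By Lemma~\ref{net}(b), the outer spokes have volume at most $4G$.

\textit{We have $G\le520\,\Gamma$.} On $S$ define
\[
g=(d(\cdot,J)-5R)^+,\qquad \gamma=(5R-d(\cdot,J))^+,\qquad d'(a,b)=\min\big(d(a,b),\gamma(a)+\gamma(b)\big).
\]
Then $d'(a,b)\le d(a,b)-|g(a)-g(b)|$. Indeed, if both blocks are within $5R$ of $J$ then $g$ vanishes at both. If neither is, then $d'(a,b)=0$. If only $a$ is, then $d(a,b)\ge\gamma(a)+g(b)$.

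The sets $\{g>t\}$ with $t\ge0$ contain no anchor and meet no inner spoke. Integrating \eqref{linked} over them gives $\sum_a\kappa(a,S^c)g(a)\le\sum_{ab\subset S}\kappa_{ab}|g(a)-g(b)|$. As $\kappa(\delta S)\le c$, we obtain
\begin{equation}\label{gain}
\Gamma\ge\sum_{e\subset S}\kappa_ed'_e-5cR.
\end{equation}

Outside the tail $\gamma\ge R$, and on the tail $\bar r=R$. Hence $\bar r$ is $1$-Lipschitz for $d'$. Let $\ell$ be the pseudometric on $U$ obtained by coning $(S,d')$ by $\bar r$ and placing all of $U\setminus S$ at $\infty$. If $\ell(a,b)<\bar r(a)$, then $b\in S$, and either $d(a,b)<r(a)$ or $b$ is in the tail. Such blocks $b$ have total $\rho$-mass at most $1/4+1/8$, so $\rho$ is $\bar r$-thin for $\ell$.

Let $\Lambda^1,\Lambda^2$ be the functions of Lemma~\ref{split} for $\ell$ and $\bar r$. By \eqref{valid} and part (c), the inequalities $\ip{\rho^i}{\bar r}\le6\Lambda^i(\kappa')$ hold throughout $\mathcal K$. We use them as checks. If both pass, then \eqref{gain} gives
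\[
G\le416\|\kappa\|_\ell\le416\Big(\sum_{e\subset S}\kappa_ed'_e+cR\Big)\le416(\Gamma+6cR)\le416\,\Gamma+G/5.
\]

\textit{The tree has length $O(\Gamma)$.} Consider the $n(\tau)$ sets $N=N(A,\tau)$ defined by $J$ inside $S$. We claim that
\[
\sum_N\kappa_S(\delta N)\ge(n(\tau)-1)c+\kappa(\delta S).
\]
For $n(\tau)=1$ this follows from \eqref{minimal}, or is an equality if $N=S$. For $n(\tau)\ge2$ there are two disjoint balls of mass at least $m_S$, so $m_S=1/4$ and $\theta_S=c$, and \eqref{minimal} again applies. Removing the edges that leave $S$ gives
\[
\sum_N\kappa_S(N,S\setminus N)\ge(n(\tau)-1)c+\sum_{a\in S:\ d(a,J)>\tau}\kappa(a,S^c).
\]
Integrate over $\tau$ and apply Lemma~\ref{moat}. The tree has length at most $\frac2c(\Gamma+\frac43G)$.
\end{proof}

\subsection{The last round}\label{last}

Call a set \textit{closed} if it separates no linked pair. At a further cost $O(B)$ in spokes and purchases, we find $\sigma\equiv\nu$ on the final blocks such that
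\begin{equation}\label{top}
|\sigma(D)|\le C_0\,\hk(\delta D)+1/4\quad\text{for all closed }D\subset U,\qquad\text{where }C_0=24+1/c.
\end{equation}
If $\rho(U)<1/4$, take $\sigma=\nu$ and use \eqref{resid}.

Otherwise, take the radius $r$, the anchors and the inner spokes computed for $S=U$. Add an outer spoke of capacity $\rho_a$ from every block $a$ to a nearest anchor. Every set containing an anchor has $\hk$-boundary greater than $c$, because the search in Section~\ref{find} failed. The vector $\rho$ is $r$-thin, so the inequalities $\ip{\rho^i}r\le6\Lambda^i(\kappa')$, with $\ell=d$, are checks. If they pass, the spokes have volume at most $6\ip\rho r\le6\cdot416\,\Vol$.

Put two anchors in the same \textit{class} if every cut between them has $\hk$-capacity at least $c/4$ when ground edges are ignored. This is an equivalence relation. Buy a forest of length $O(B)$ that connects each class, and link the anchors of each class.

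Suppose that a closed set $D$ contains $j\ge1$ classes. Cuts of capacity below $c/4$ split no class, and $j-1$ of them divide $D$ into $j$ parts that each contain a class. Summing the boundaries of the parts gives $jc\le\hk(\delta D)+jc/2$. Hence $j\le2\hk(\delta D)/c$.

By \eqref{resid}, $|\nu(A)|\le24\hk(\delta A)$ whenever $A$ contains no anchor. So some flow $\psi$ with $|\psi|\le24\hk$ has divergence $\nu$ outside the anchors and the ground. For each class, round its total of $\nu-\dv\psi$ to the nearest integer, and subtract that integer from $\nu$ at one of its anchors. The resulting vector $\sigma$ satisfies $|\sigma(D)|\le24\hk(\delta D)+j/2$. This proves \eqref{top}.

\subsection{Lifting to the original points}

From now on, blocks from all rounds are viewed as subsets of $V$, and $\hk$ denotes the final capacities on $V\cup\{o\}$. Extend $\sigma$ to the points of $V$ from the top down. Given the total $\sigma(S)$ of a merged block, give each child $a$ the total $\nu_a$, except for the child containing $p(S)$, which takes the remainder. Then $\sigma\equiv\mu$, and every child that is not an anchor has $\sigma(a)=\nu_a$.

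\begin{lemma}[Lifting]\label{lift}
Let $C_1=2(C_0+2)$. Given a closed set $A\subset V$, either $|\sigma(A)|\le C_1\hk(\delta A)$, or one finds a failed cut check in polynomial time.
\end{lemma}

\begin{proof}
For a block $S$, let $A_S$ be the set of its points that $A$ separates from $p(S)$. Put
\[
i(S)=\hk(A_S,S\setminus A_S),\qquad e(S)=\hk(A_S,S^c).
\]
For singletons both vanish. Every spoke leaving a merged block $S$ starts at $p(S)$, so $e(S)\le\kappa(\delta S)\le c$.

Let $S$ be a merged block, and let $S'$ range over its children. Let $D$ be the union of the children whose representatives lie in $A_S$. Since $A$ is closed, none of them is an anchor. The sets $A_S$ and $D$ differ exactly on $\bigcup A_{S'}$. Let $i_0=i(S)-\sum i(S')$ be the capacity of the edges of $\delta A$ between different children. Split $\sum e(S')=e_{\rm in}+e_{\rm out}$ according to whether the edge stays in $S$. By \eqref{linked},
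\[
e(S)-e_{\rm out}\le\hk(D,S^c)\le\hk(D,S\setminus D)\le i_0+e_{\rm in}.
\]
Induction over the blocks now gives $e(S)\le i(S)$ and $\hk(\delta D)\le2i(S)$. With \eqref{local}, this yields
\begin{equation}\label{rec}
|\sigma(A_S)|\le48\,i(S)+1/8+\sum_{S'}|\sigma(A_{S'})|.
\end{equation}

Call $S$ \textit{bad} if $|\sigma(A_S)|>2i(S)$. Suppose that there is a bad block, and take a minimal one. Perform the cut check on $A_S$. If it passes, then $\sigma(A_S)$ is within $i(S)+e(S)\le2i(S)$ of an integer, and so $|\sigma(A_S)|>1/2$. On the other hand, minimality and \eqref{rec} give $|\sigma(A_S)|\le50\,i(S)+1/8$. Therefore
\[
i(S)>3/400>2c,\qquad|\sigma(A_S)|\le67\,i(S).
\]
Replace $A$ by $A\,\triangle\,A_S$. The new set is closed, because links that leave $S$ start at $p(S)$. Its boundary capacity has dropped by at least $i(S)-c\ge i(S)/2$, and $\sigma(A)$ has changed by at most $134$ times this drop. The block $S$ is never split again, so at most $|V|$ replacements lead to a closed set $A'$ with no bad block.

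Let $D'$ be the union of the final blocks whose representatives lie in $A'$. It is closed. Since $e(S)\le i(S)$ for the set $A'$, we have $\hk(\delta D')\le\hk(\delta A')$. No final block is bad, so \eqref{top} gives $|\sigma(A')|\le(C_0+2)\hk(\delta A')+1/4$. As $C_0+2\ge134$, the same inequality holds for $A$.

If $|\sigma(A)|>1/2$, this proves the lemma. Otherwise the cut check on $A$ either fails or gives $|\sigma(A)|\le\hk(\delta A)$.
\end{proof}

To finish, give the links infinite capacity and look for a flow with divergence $\sigma$ on $V$ under the capacities $C_1\hk$. A violated set would be closed, so by Lemma~\ref{lift} we find either the flow or a failed check. Deleting the ground edges from the flow leaves a residue of absolute value at most $C_1w_v$ at each $v$. This residue is the vector $\nu$ of the proposition.

The bounds of Lemma~\ref{pay} telescope, and $d_F$ only decreases. So the flow has $d_F$-cost $O(B)$, and $F$ has length $O(B)$. Route the flow along $d_F$-shortest paths and reduce it modulo one on the edges of $F$. This preserves its divergence modulo one, and gives a flow $\chi$ of cost $O(B)$ in the original metric. \qed

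\section{Proof of Proposition~\ref{steptwo}}\label{apptwo}

We return to the original metric, with no ground edges. Let $\chi,\nu$ be as in Proposition~\ref{stepone}. If $w=0$, then $W=0$ and $(\chi,0)$ is already a solution, so the algorithm stops.

Otherwise apply Lemma~\ref{net} to $w$ with mass $\min(\alpha,w(V))$. Call the radius $\omega$ and the net $H$. The balls $B_h=B[h,\omega(h)]$, $h\in H$, are disjoint. In particular, $w(B_h)\ge\alpha$ for all $h$ whenever $|H|\ge2$. Put $r=d(\cdot,H)/4\le\omega$. Then
\begin{equation}\label{thin}
B(v,r(v))\text{ contains no hub and has $w$-mass less than }\alpha=1/(4C_1)\le1/8.
\end{equation}

Apply Lemma~\ref{split} to $\nu$ and $\kappa=x+|\chi|$, with $\ell=d$. We claim that every $(x',w')\in\mathcal K$ satisfies
\begin{equation}\label{checktwo}
\sum_v\rho_v\,r(v)\big(1-4w'(B(v,r(v)))\big)\le6\Lambda(x'+|\chi|).
\end{equation}
Let $r'(v)$ be the minimum of $r(v)$ and $\inf\{t:w^*(B[v,t])>1/4\}$. This function is $1$-Lipschitz. Since $\rho\le C_1w$, \eqref{thin} shows that $\rho+w^*$ is $r'$-thin. Also $\dv(\varphi^*-\chi)\equiv\nu+w^*$, so part (c) bounds $\ip\rho{r'}$ by the right side of \eqref{checktwo}. Finally, $r'(v)=r(v)$ unless $w^*(B(v,r(v)))>1/4$, in which case the term of $v$ in \eqref{checktwo} is at most zero. This proves the claim.

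We use \eqref{checktwo} as a check. If it passes, then \eqref{thin} and part (b) give $\ip\rho r/2\le156\|\kappa\|+\ip\rho r/4$. Thus $\ip\rho r=O(B)$.

Let $\chi'$ be the sum of $\chi$, the routing of part (a), and a flow that sends $\rho$ to nearest hubs. It costs $O(B)$. Outside $H$, the remaining residue lies between $-\nu^-$ and $0$, and we call it $-s$. At a hub, let $s_h\in[0,1)$ be congruent to minus the residue. \qed

\section{Proof of Proposition~\ref{stepthree}}\label{appthree}

The number $t=s(V)-W$ is an integer. It suffices to find $Z\in\mathbb Z^H$ with $Z(H)=t$, and a transport of cost $O(B)$ that meets the demands $Z^+$ from the supplies $s+Z^-$. Indeed, let $\psi$ be its flow and $\tilde w\ge0$ the leftover supply. Then $\dv\psi=s-Z-\tilde w$ and $\tilde w(V)=W$, so $(\chi'-\psi,\tilde w)$ solves \eqref{mod}.

\subsection{The optimum seen from the hubs}

\begin{lemma}\label{normal}
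There are $Z^*\in\mathbb Z^V$, with $Z^*\le0$ outside $H$, and a flow $\Delta^*$ of cost $O(B)$ such that $\dv\Delta^*=s-w^*-Z^*$. In particular $Z^*(V)=t$.
\end{lemma}

\begin{proof}
The flow $\Delta=\chi'-\varphi^*$ costs $O(B)$ and has divergence $s-w^*-Z$ for some integer vector $Z$. Apply Lemma~\ref{split} to $s-w^*$, with $\kappa=\kappa'=|\Delta|$, $\xi=0$ and $r'=r=d(\cdot,H)/4$. The output satisfies $\rho\le s$, so it is $r$-thin by \eqref{thin}. Hence $\ip\rho r\le208\|\Delta\|$.

Subtract from $\Delta$ the routing of part (a) and a flow that sends $\rho$ to nearest hubs. The result costs $O(B)$ and has divergence $a-b-Z$, where $a,b\ge0$ and $a$ is supported on $H$. Its transport plan fractionally assigns every unit of $Z^+$ to units of $Z^-$ or to hubs. Giving the hubs unlimited capacity, we get an integer assignment of no greater cost. Move each unit of $Z^+$ to its partner. This defines $Z^*$, and correcting $\Delta$ along these moves gives $\Delta^*$.
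\end{proof}

\subsection{A linear program}

Let $M=\lceil2/\alpha\rceil$, which is an absolute constant. A $\tau$-component $A$ of $H$ is \textit{small} if $|A|<M$. In that case $N(A,\tau)$ has diameter at most $2M\tau$. Let $\Phi_{A,\tau}$ interpolate linearly the values $(j-s(N(A,\tau)))^+$ at the integers $j$. It is convex and has at most three pieces.

Suppose first that $|H|\ge M$. The maximal small components, over all $\tau$, partition $H$ into \textit{clusters}. For a cluster $C$, let $\tau_C$ be half its distance to $H\setminus C$. At time $\tau_C$, the cluster joins a component with at least $M$ hubs. The regions $N_C=\{v:d(v,C)<\tau_C\}$ are disjoint and have diameter $O(\tau_C)$. Every $h\in C$ has another hub within $2\tau_C$, so Lemma~\ref{net}(a) gives
\begin{equation}\label{inner}
\omega(h)<\tau_C/2.
\end{equation}
A \textit{node} is a region $N_C$ or a single point outside all regions. The node $N_C$ is denoted by $C$ and is placed at a fixed hub of $C$. It is at distance at least $\tau_C$ from every other node.

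Let $\Psi(w)$ be the value of the following program, over $y\in\mathbb R^H$ and flows $f$ between nodes:
\begin{align*}
\text{minimize}\quad&\|f\|+\int_0^\infty\sum_{A\text{ small $\tau$-component}}\Phi_{A,\tau}(y(A))\,d\tau\\
\text{subject to}\quad&y(H)=t,\\
&s(N_C)-y(C)-\dv f(C)\ge\sum_{h\in C}\big(w(B_h)-\alpha/2\big)\quad\text{for each cluster }C,\\
&s_v-\dv f(v)\ge0\quad\text{for each other node }v.
\end{align*}
If $|H|<M$, omit $f$ and the last two families of constraints. In both cases the integrand changes at polynomially many values of $\tau$, and it vanishes for large $\tau$ because $t\le s(V)$. So this is a linear program of polynomial size. With all other data held fixed, $\Psi$ is a convex function of the vector $w$ on the right-hand side.

\begin{lemma}\label{lp}
There is an absolute constant $C_2$ such that $\Psi(w')\le C_2B$ for all $(x',w')\in\mathcal K$.
\end{lemma}

\begin{proof}
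Let $\pi(v)$ be a hub nearest to $v$, and put $y_h=Z^*(\pi^{-1}(h))$. For a $\tau$-component $A$, we have $A\subset N(A,\tau)\subset\pi^{-1}(A)$. Since $Z^*\le0$ outside $H$, it follows that $y(A)\le Z^*(N(A,\tau))$. As $y$ is integer, Lemma~\ref{normal} gives $\Phi_{A,\tau}(y(A))\le|\Delta^*|(\delta N(A,\tau))$. By Lemma~\ref{moat}, the integral is $O(B)$. This settles the case $|H|<M$.

For $|H|\ge M$, take the transport plan of $\Delta^*$ from $s+(Z^*)^-$ to $w^*+(Z^*)^+$, and keep the part that ends in $\bigcup_hB_h$. This part includes all deliveries to $(Z^*)^+$. Attribute a supply from $s$ at $v$ to the node containing $v$. Attribute a supply from $(Z^*)^-$ at $v$ to the cluster of $\pi(v)$. The two rules agree when $v$ lies in a region. The result is a flow $f$ between nodes.

The constraints at single points hold. The left side of the constraint at $C$ is at least $\sum_{h\in C}w^*(B_h)$, which is enough because $w'\ge w^*$ and $(w'-w^*)(V)\le\alpha/2$.

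Consider mass sent from $v$ to $u\in B_h$, where $h\in C$, and attributed to a node other than $C$. Then $v\notin N_C$, so \eqref{inner} gives $\tau_C\le d(v,h)\le2d(v,u)$. Also $d(\pi(v),h)\le2d(v,h)$. If $\pi(v)$ lies in another cluster $C'$, then $2\tau_{C'}\le d(\pi(v),h)$. Hence the two nodes are at distance $O(d(v,u))$, and $\|f\|=O(B)$.
\end{proof}

If $\Psi(w)>C_2B$, or if the program is infeasible, its dual provides a failed check. Otherwise let $(y,f)$ be an optimal solution.

\subsection{Rounding}

If $|H|\ge M$, we first arrange the clusters in groups. Give the node $C$ weight $|C|$, and apply Lemma~\ref{net} to the cluster nodes with mass $M$. Call the radius $q$. The $\tau_C$-component that contains $C$ has $M$ hubs within distance $2M\tau_C$ of the node $C$, and their clusters $C'$ satisfy $\tau_{C'}\le\tau_C$. Therefore $q(C)\le4M\tau_C$.

Each net point $z$ starts a group, whose \textit{core} consists of the clusters with nodes in $B[z,q(z)]$. Every other cluster joins the group given by Lemma~\ref{net}(b). Within a group, list the core first and then the other clusters by increasing $q$. A \textit{prefix} is an initial part of this list that contains the core, so it has at least $M$ hubs. By Lemma~\ref{net}(b) and (c),
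\begin{equation}\label{near}
\text{each $C$ is within $O(\tau_C)$ of all core nodes and all earlier nodes of its group.}
\end{equation}

The small components, the prefixes (if any) and $H$ form a laminar family. Round $y$ on this family to a random integer vector $Z$ with mean $y$. Then $Z(H)=t$, and every small $\tau$-component satisfies
\[
\mathrm E\,\big(Z(A)-s(N(A,\tau))\big)^+=\Phi_{A,\tau}(y(A)).
\]
So the total deficit $I=\int_0^\infty\sum_{A\text{ small}}(Z(A)-s(N(A,\tau)))^+\,d\tau$ has expectation at most $C_2B$. We build the transport in two stages.

\textit{Inside the regions.} As $\tau$ increases, serve as much demand as possible from the unused supply inside each set $N(A,\tau)$ with $A$ small. The demand left in this set is exactly $(Z(A)-s(N(A,\tau)))^+$. A unit served at time $\tau$ travels at most $2M\tau$ and was counted in $I$ at all earlier times. This stage therefore costs at most $2MI$. If $|H|<M$, it serves all the demand and we are done.

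Otherwise each region is left with only supply or only demand, of net amount $b_C=s(N_C)-Z(C)$. The remaining demand was counted in $I$ until time $\tau_C$, so $\sum_C\tau_Cb_C^-\le I$.

\textit{Between the regions.} Consider the balances $b_C-\dv f(C)$. On a prefix, $Z$ and $y$ have totals that differ by less than one. Since $w(B_h)\ge\alpha$, the balances on a prefix sum to at least $M\alpha/2-1\ge0$. So each negative balance can be covered from positive balances in the core or earlier in the group. By \eqref{near}, the flow $f'$ that does this has cost
\[
\|f'\|=O\Big(\sum_C\tau_C\big(b_C^-+|\dv f(C)|\big)\Big)=O(I+\|f\|).
\]
Here we used that every edge at the node $C$ has length at least $\tau_C$.

Under $f+f'$, the net outflow of each node is at most its net supply. It remains to move mass between the position of each node $C$ and the actual supplies or demands in $N_C$. This costs $O(\tau_C|\dv(f+f')(C)|)$, which sums to $O(\|f\|+\|f'\|)$.

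The expected total cost is $O(B)$. The vector $Z$ takes polynomially many values, and we keep the cheapest outcome. \qed

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{core}]
We have $\OPT=0$ exactly when $\sum_v\lceil\mu_v\rceil\le k$, and then the zero flow gives a solution. Otherwise $\OPT$ lies between $2^{-L}$ and $2^L$, for a computable $L$ polynomial in the input size. Try as $B$ every power of two between $2^{-L}$ and $2^{L+2}$.

When $2\OPT\le B\le4\OPT$, the set $\mathcal K$ lies in a known ball of radius $2^{\mathrm{poly}}$ and contains a box with sides $2^{-\mathrm{poly}}$. At each query point, Propositions~\ref{stepone} to~\ref{stepthree} return in polynomial time either a solution of cost $O(B)$ or a hyperplane that separates the point from $\mathcal K$. The central-cut ellipsoid method \citep[Theorem~3.2.1]{GLS} can receive only polynomially many hyperplanes before its volume falls below that of the box. So it finds a solution. We stop each guess after this number of steps and return the best solution found.
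\end{proof}

\begin{proof}[Proof of Theorem~\ref{ckm}]
We may assume that $k$ is at most the number of sites. Let $V$ be the set of distinct locations of clients and sites, and give each client mass $1/u$. Let $A^*$ be the optimal cost on this scale. Theorem~\ref{core} gives a solution $(\varphi,w)$ of cost $A=O(A^*)$, with an integer center vector $Y$ of total $k$.

The transport plan from $\mu+w+Y^-$ to $Y^+$ fractionally assigns $Y^-$ to $Y^+$. Subtract an integer assignment of no greater cost. This leaves $k$ unit centers, possibly repeated or away from the sites, that serve $\mu$ at cost at most $2A$.

We move them to sites as in \citet{Li}. Transport their loads to the sites, giving every site capacity one. Going back through the clients shows that the optimal transport costs at most $2A+A^*$. Take an optimal extreme point. Its support is a forest, and each tree contains at most one site that is used but not full; otherwise the solution could be perturbed in both directions along a cycle or a path. The number of sites used by a tree is therefore the ceiling of its load, which is at most its number of unit centers. So at most $k$ sites are used, and they serve the clients fractionally at cost at most $4A+A^*$. Since $u$ is an integer, an integer assignment to these sites costs no more.
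\end{proof}

\begin{proof}[Proof of Theorem~\ref{batch}]
By Proposition~\ref{dual}, it suffices to approximate the minimum of $D_\beta$. If $\mathcal S$ is empty, use the preceding proof with sites $\mathcal T$, $k=K$ and $\mu=(K/\beta)\widehat P$. Omit its last sentence, and complete the batch arbitrarily to size $K$.

For $\beta=1$ and arbitrary $\mathcal S$, take $k=m+K$ and $\mu=k\widehat P$, so that $W=0$. Let $A^*$ be $k$ times the minimum of $D_1$. Theorem~\ref{core} gives an integer vector $Y$ at transport distance $A=O(A^*)$ from $\mu$.

Consider the measures of total $k$ that give weight one to each source point and a weight in $[0,1]$ to each target point. Finding the one closest to $Y$ in transport distance is a minimum-cost flow problem with integer supplies and capacities. So it has an integer optimum, which defines a batch of size $K$. An optimal batch shows that this distance is at most $A+A^*$. The batch we return therefore satisfies $kD_1\le2A+A^*$.
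\end{proof}

\begin{thebibliography}{99}
\bibitem[Adamczyk et al.(2019)]{Adamczyk} M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum and M. W{\l}odarczyk. Constant-factor FPT approximation for capacitated $k$-median. \emph{ESA}, 2019.
\bibitem[Agrawal et al.(1995)]{AKR} A. Agrawal, P. Klein and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. \emph{SIAM J. Comput.}, 24, 1995.
\bibitem[An et al.(2017)]{An} H.-C. An, M. Singh and O. Svensson. LP-based algorithms for capacitated facility location. \emph{SIAM J. Comput.}, 46, 2017.
\bibitem[Byrka et al.(2016)]{BRU} J. Byrka, B. Rybicki and S. Uniyal. An approximation algorithm for uniform capacitated $k$-median problem with $1+\epsilon$ capacity violation. \emph{IPCO}, 2016.
\bibitem[Carr et al.(2000)]{Carr} R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.
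\bibitem[Charikar et al.(1998)]{CCGG} M. Charikar, C. Chekuri, A. Goel and S. Guha. Rounding via trees: deterministic approximation algorithms for group Steiner trees and $k$-median. \emph{STOC}, 1998.
\bibitem[Charikar et al.(1999)]{CGTS} M. Charikar, S. Guha, \'E. Tardos and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{STOC}, 1999.
\bibitem[Charikar and Li(2012)]{CharikarLi} M. Charikar and S. Li. A dependent LP-rounding approach for the $k$-median problem. \emph{ICALP}, 2012.
\bibitem[Cohen-Addad and Li(2019)]{CL} V. Cohen-Addad and J. Li. On the fixed-parameter tractability of capacitated clustering. \emph{ICALP}, 2019.
\bibitem[de Mathelin et al.(2022)]{dM} A. de Mathelin, F. Deheeger, M. Mougeot and N. Vayatis. Discrepancy-based active learning for domain adaptation. \emph{ICLR}, 2022. arXiv:2103.03757.
\bibitem[Demirci and Li(2016)]{DL} G. Demirci and S. Li. Constant approximation for capacitated $k$-median with $(1+\epsilon)$-capacity violation. \emph{ICALP}, 2016.
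\bibitem[Fakcharoenphol et al.(2004)]{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 69, 2004.
\bibitem[Goemans and Williamson(1995)]{GW} M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J. Comput.}, 24, 1995.
\bibitem[Gr\"otschel et al.(1988)]{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Jain et al.(2002)]{JMS} K. Jain, M. Mahdian and A. Saberi. A new greedy approach for facility location problems. \emph{STOC}, 2002.
\bibitem[Li(2015)]{Li} S. Li. On uniform capacitated $k$-median beyond the natural LP relaxation. \emph{SODA}, 2015.
\bibitem[Lin and Vitter(1992)]{LV} J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. \emph{STOC}, 1992.
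\bibitem[Mahmood et al.(2022)]{Mahmood} R. Mahmood, S. Fidler and M. T. Law. Low-budget active learning via Wasserstein distance: an integer programming approach. \emph{ICLR}, 2022.
\bibitem[Mansour et al.(2009)]{MMR} Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. \emph{COLT}, 2009.
\bibitem[Schrijver(2003)]{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem[Sener and Savarese(2018)]{Sener} O. Sener and S. Savarese. Active learning for convolutional neural networks: a core-set approach. \emph{ICLR}, 2018.
\bibitem[Shui et al.(2020)]{Shui} C. Shui, F. Zhou, C. Gagn\'e and B. Wang. Deep active learning: unified and principled method for query and training. \emph{AISTATS}, 2020.
\bibitem[Viering et al.(2019)]{Viering} T. Viering, J. Krijthe and M. Loog. Nuclear discrepancy for single-shot batch active learning. \emph{Machine Learning}, 108, 2019.
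\bibitem[Wu et al.(2019)]{Wu} Y. Wu, E. Winston, D. Kaushik and Z. Lipton. Domain adaptation with asymmetrically-relaxed distribution alignment. \emph{ICML}, 2019.
\end{thebibliography}
\end{document}
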